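# Learning Parities under Markov Noise: Hardness Guarantees and Reduction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning parities with noise (LPN) assumption concerns independent label errors. Golowich, Moitra and Rohatgi extended it to batches of $k$ dependent errors, provided that every conditional bias is below $2^{-k-3}$, by a reduction exponential in $k$. They asked whether a natural succinct noise model allows large batches, and whether the loss in noise level can be removed. We answer the first question affirmatively. LPN with noise from any Markov random field of order $t$ and width $\lambda$ is at least as hard as standard LPN at rate $\Omega(e^{-2\lambda}/(t(1+\lambda)))$. This holds for every batch size, graph degree and temperature. The reduction removes an independent component from one sample of the noise, a coordinate at a time, in polynomial time. For weak parity interactions of any order, a second reduction preserves the bias up to a factor $1+O(\lambda^2)$. For unstructured sources, we answer the second question negatively within the class of linear reductions, even when the source is described by small circuits.

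## 1 Introduction

In LPN, a learner observes random linear equations over $\mathbb F_2$ whose right-hand sides are flipped independently. The problem is believed to be hard at every constant noise rate (Blum et al., 2003). It underlies lower bounds for hidden Markov models (Mossel & Roch, 2005) and reinforcement learning (Golowich et al., 2024a). Independence matters, since Arora & Ge (2011) showed that simple constraints among the errors make the secret efficiently learnable.

Golowich et al. (2024b) proved that hardness survives very weak dependence within small batches. Their guarantee does not cover a fixed Markov chain running through all the labels, or an Ising model with constant couplings. They asked: "Is there a natural and general model where $p$ is succinctly described and larger batch sizes can be handled?"

We approach this question through an idea from source coding. Cai et al. (2026) represent a positive Markov source as another source observed through independent noise. They generate that other source sequentially, using auxiliary variables attached to cliques. Their purpose is to match joint coding with a finite delay. The same representation is also a reduction. If the dependent noise has the law of $w+\xi$, where $\xi$ has i.i.d. entries and is independent of $w$, then adding $w$ to standard LPN labels produces the dependent instance.

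To be useful here, the rate of $\xi$ must not decay with the batch size or the graph degree, and $w$ must be computable when inference in the field is intractable. We obtain both properties with a procedure called *sequential noise deconvolution*. The contributions are these:

1. We prove hardness of LPN under all Markov random fields of bounded order and width, and under adaptively chosen local dependence.
2. For weak parity interactions, we give an exact reduction whose loss in bias vanishes to first order.
3. We prove nearly matching limits on linear reductions. We also show that, under the LPN assumption, positivity determines exactly which fixed batch distributions and Markov chains are hard.

## 2 Preliminaries

### 2.1 Independent noise

For a secret $s\in\mathbb F_2^n$ and $0<\eta\le 1/2$, an $\mathrm{LPN}_\eta$ sample is $(a,\langle a,s\rangle+\xi)$, where $a$ is uniform and $\xi\sim\mathrm{Ber}(\eta)$ is independent of $a$. The search problem is to find $s$. The decision problem is to distinguish such samples from samples with uniform labels. The *constant-noise assumption* says that these problems have no polynomial-time algorithm for any constant $\eta$. Hardness at rates $n^{-c}$ with $c<1$ is also commonly assumed, following Alekhnovich (2003).

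We write $\mathbf 1_B$ for the indicator vector of $B$, $x^j$ for $x$ with bit $j$ flipped, and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Algorithms use real arithmetic and coins with real biases. Polynomial precision adds only negligible error.

### 2.2 Dependent noise

Let $\mu$ be a distribution on $\mathbb F_2^k$. A *$\mu$-batch* is $(A,As+x)$, where $A\in\mathbb F_2^{k\times n}$ is uniform and $x\sim\mu$ is independent of $A$. One batch may contain all the samples the learner sees.

We call $\mu$ a *$\delta$-SV source* if each bit, given the preceding bits, equals one with probability in $[\frac12-\delta,\frac12+\delta]$ (Santha & Vazirani, 1986). It is *two-sided* if this holds given all the other bits.

**Definition 2.1 (Simulation).** A *simulation of $\mu$ from rate $\eta$ with error $\varepsilon$* is a randomized map that, for every unknown $s$, turns independent $\mathrm{LPN}_\eta$ samples into a $\mu$-batch with the same secret, up to total variation distance $\varepsilon$. It is *linear* if it has the form
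$$(A,y)\mapsto(LA,\;Ly+w),$$
where $(L,w)$ is independent of the input and $L$ has rank $k$. It is *additive* if $L=I$.

A linear simulation also sends uniform labels to uniform labels. It therefore transfers both search and decision hardness, losing at most $\varepsilon$ in success probability per batch.

**Theorem 2.2 (Golowich et al., 2024b).** If $\delta<2^{-k-3}$, every $\delta$-SV source has an exact linear simulation from rate $\frac12-2^{k+2}\delta$, running in time $\mathrm{poly}(n,2^k)$.

That work leaves two questions. One is whether a succinct model permits large batches. As a candidate, the authors suggest an oracle whose next noise probability is computed by a circuit that the learner supplies. The other is whether a $\delta$-SV source is as hard as independent noise of rate $\frac12-\delta$.

## 3 Sequential Noise Deconvolution

### 3.1 Markov random fields

**Definition 3.1 (Order and width).** A distribution $\mu$ is a *field of order $t$ and width $\lambda>0$* if
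$$\mu(x)\propto\exp\Big(\sum_{C\in\mathcal C}H_C(x)\Big),$$
where $H_C$ depends only on $x_C$, $|C|\le t$, and there are weights $\omega_{jC}>0$ with
$$|H_C(x^j)-H_C(x)|\le2\omega_{jC},\qquad\sum_{C\ni j}\omega_{jC}\le\lambda .$$
Its description consists of the cliques, the weights, and circuits for these differences.

For *parity interactions* $H_S=\theta_S\chi_S$ we take $\omega_{jS}=|\theta_S|$, which gives the usual width of Klivans & Meka (2017). Ising models have $t=2$. Every field of width $\lambda$ is a two-sided $\delta$-SV source with $2\delta=\tanh\lambda$. The rate suggested by the second question is therefore $1/(1+e^{2\lambda})$.

### 3.2 Architecture of the reduction

Fix $\eta<1/2$ and put $r=\eta/(1-\eta)$. Inverting a binary symmetric channel on the coordinates in $V$ gives the signed measure
$$\mu_V(x)=(1-r)^{-|V|}\sum_{B\subseteq V}(-r)^{|B|}\mu(x+\mathbf 1_B).$$
It has total mass one. For $j\notin V$, direct substitution gives
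$$\mu_{V\cup j}(x)=\frac{\mu_V(x)-r\mu_V(x^j)}{1-r},\qquad
\mu_V(x)=(1-\eta)\mu_{V\cup j}(x)+\eta\,\mu_{V\cup j}(x^j).\tag{1}$$
Write $R_j(x,V)=\mu_V(x^j)/\mu_V(x)$.

**Deconvolution.** Start with $x\sim\mu$. At stage $j=1,\dots,k$, flip the current $x_j$ with probability
$$\pi_j(x)=\frac{\eta}{1-r}\big(R_j(x,[j-1])-r\big).\tag{2}$$
Call the final vector $w$.

**Relabeling.** Take $k$ standard samples $(A,y)$ and output $(A,y+w)$.

The analysis must show that every $\mu_V$ is positive and that the ratios in (2) can be estimated.

### 3.3 Hardness for general Markov noise

Define
$$\eta_*(t,\lambda)=\frac{e^{-2\lambda}}{12\,t\,(2\lambda+1)}.$$

**Theorem 3.2 (Hardness at every temperature).** Let $\mu$ have order $t$ and width $\lambda$, and let $\eta\le\eta_*(t,\lambda)$.

1. There is a probability distribution $\nu$ with $\mu=\nu*\mathrm{Ber}(\eta)^{\otimes k}$.
2. Given one sample from $\mu$, we can sample $\nu$ with error $\varepsilon$ in expected time polynomial in $k$, $\lambda$, $1/\varepsilon$ and the description length. For fixed $t$ and $\lambda$, an expected $O(k\log(k/\varepsilon))$ evaluations of clique differences suffice.

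Consequently, $\mu$ has an additive simulation from rate $\eta$.

*Proof.* See Appendix A.2.

**Remark 3.1 (Role of the noise sample).** Access to $\mu$ is necessary for a uniform simulation, because running a simulation with $s=0$ samples $\mu$. Against polynomial-size circuits no sampler is needed. The offsets $w$ are independent of the instance, so the best ones can be hard-wired.

**Remark 3.2 (Scope).** A two-sided $\delta$-SV source is a field with a single clique. For every fixed $\delta<1/2$, it therefore has a simulation from rate $\Omega(1/k)$. Fields with hidden variables are covered by discarding coordinates of $w$. Since relabeling ignores the examples, the theorem also reduces random classification noise to Markov label noise for any concept class and input distribution.

We can also handle the oracle of Golowich et al. (2024b) when its circuits are local. At query $j$, the learner chooses a circuit $P_j$ with values in $[\frac12-\delta,\frac12+\delta]$, possibly depending on earlier answers. The next sample has noise $x_j\sim\mathrm{Ber}(P_j(x_{<j}))$.

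**Theorem 3.3 (Adaptive local noise).** Let $0<\delta<1/2$, $K\ge1$ and $\ell=\ln\frac{1+2\delta}{1-2\delta}$. Suppose each circuit reads at most $K$ noise bits, and each bit is read by at most $K$ circuits. Then $k$ queries can be simulated online from rate
$$\eta_*\big(K+1,\;(K+1)\ell/2\big)$$
with total error $\varepsilon$. The expected time is polynomial in $n,k,K,\ell,1/\varepsilon$ and the circuit sizes. No separate noise sample is needed.

*Proof.* See Appendix A.3.

### 3.4 Weak parity interactions

Additive simulations cannot in general preserve a small bias up to a constant factor (Golowich et al., 2024b, Section 2). For parity interactions, combining samples overcomes this and also removes the dependence on the order.

**Theorem 3.4 (Weak-dependence specialization).** Let $\mu\propto\exp(\sum_S\theta_S\chi_S)$ have width $\lambda<\pi/4$ and any order. Then $\mu$ has an exact linear simulation from rate $(1-\tan\lambda)/2$. It needs no sample from $\mu$, and its expected time is polynomial in $n$, $k$, the description length and $1/(1-\tan\lambda)$.

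*Proof.* See Appendix B.

With $2\delta=\tanh\lambda$, this rate is $\frac12-\delta-O(\delta^3)$ for every batch size. Theorem 2.2 gives $\frac12-2^{k+2}\delta$.

## 4 Optimality Results

**Additive simulations.** For $t\ge2$ and $\lambda\ge1$, the rate in Theorem 3.2 is optimal among additive simulations up to an absolute constant.

**Theorem 4.1.** For $t\ge2$ and $\lambda>0$, there are fields of order $t$ and width $\lambda$ whose exact additive simulation requires
$$\eta\le\frac{e^{-2\lambda}}{1+4\lambda(t-1)}+o(1)\qquad(k\to\infty).$$

**Unstructured sources.** The next result shows why the structure of the noise is needed. It applies to linear simulations reading any number of samples, for which we set $\varepsilon'=\varepsilon$. When $k\le n/2$, it also applies to arbitrary simulations reading at most $n/2$ samples, for which we set $\varepsilon'=2\varepsilon+2^{1-n/2}$.

**Theorem 4.2.** Fix a rational $0<\delta<1/2$, and let $k$ be even and sufficiently large.

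1. Some two-sided $\delta$-SV source requires $\eta<3\ln k/k$ whenever $\varepsilon'<\delta/2$.
2. Some $\delta$-SV source, with conditional probabilities computed by circuits of size $\mathrm{poly}(k)$, requires
$$\min\{\eta,1/k\}^2\le e\big(\varepsilon'+e^{-\delta^2k/4}\big).$$

In particular, the unrestricted circuit oracle has no linear simulation with negligible error from any inverse-polynomial noise rate. Table 1 collects the bounds.

| Noise model | Rate achieved | Worst-case limit for exact linear simulation |
|---|---|---|
| Order $t$, fixed width | $\Omega(1/t)$ | $O(\log t/t)$ |
| Parity interactions, $\lambda<\pi/4$ | $(1-\tan\lambda)/2$ | $(1-\tanh\lambda)/2$ |
| Two-sided SV, fixed $\delta$ | $\Omega(1/k)$ | $O(\log k/k)$ |
| SV, fixed $\delta$ | $2^{-O(k)}$ | $2^{-\Omega(k)}$ |

*Table 1: Larger rates mean weaker hardness assumptions. The first limit applies Theorem 4.2 to one clique. The second follows from independent noise of bias $\tanh\lambda$, since no output bit can have bias above $1-2\eta$. The last achieved rate is Theorem 3.3 with $K=k-1$.*

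**Positivity.** Together with the algorithm of Arora & Ge (2011), the reductions classify two basic families completely.

**Corollary 4.3 (Dichotomy).** Make the constant-noise assumption.

1. For a fixed $k$ and a fixed $\mu$, the secret is learnable from $\mu$-batches in polynomial time if and only if $\mu$ lacks full support.
2. If one fixed stationary $K$-th order Markov chain generates all the errors, the secret is learnable in polynomial time if and only if some transition probability is zero.

The proofs for this section are in Appendix C.

## 5 Related work

**Parities with dependent noise.** Arora & Ge (2011) introduced structured noise and the linearization attack. Bartusek et al. (2019) proved hardness for a particular distribution on pairs of errors, with a restricted number of samples. The closest work is Golowich et al. (2024a;b). Theorem 3.4 uses their device of adding earlier samples to a fresh one, which builds on Applebaum et al. (2009).

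**Product backward channels.** Gray (1970; 1971) showed that positive Markov chains admit an independent backward channel at small distortion. Cai et al. (2026) realize the corresponding forward channel with finite delay. Their lemma on the Shannon lower bound gives the decomposition for any fixed distribution of full support, with a threshold proportional to its smallest probability. Theorem 3.2 gives an efficient construction on arbitrary graphs, with a threshold that depends only on order and width.

**Correlation equations.** Our positivity argument uses equations of Kirkwood–Salsburg type (Gallavotti & Miracle-Solé, 1968). Kuna et al. (2007), following Ambartzumian and Sukiasian, used such equations at negative activity to construct point processes. Solving linear equations by a killed random walk is due to von Neumann and Ulam (Forsythe & Leibler, 1950), and Poisson estimators of exponentials are standard (Beskos et al., 2006). The expansion behind the constant $\pi/4$ comes from Holley & Stroock (1976).

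## 6 Conclusion

Markov random fields of bounded order and width form a succinct noise model under which LPN remains hard at every batch size. Such a field contains independent noise at a constant rate, and that noise can be separated from it efficiently. For general SV sources, linear reductions must lose exponentially in the batch size. Appendix D describes what remains open.

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
- S. Arora, R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.
- J. Bartusek, T. Lepoint, F. Ma, M. Zhandry. New techniques for obfuscating conjunctions. EUROCRYPT, 2019.
- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
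- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- L. Cai, J. Chen, A. Khisti. Neural video coding under limited delay: Theoretical optimality and system design. arXiv preprint, 2026.
- G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.
- G. Gallavotti, S. Miracle-Solé. Correlation functions of a lattice system. *Commun. Math. Phys.*, 1968.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024a.
- N. Golowich, A. Moitra, D. Rohatgi. On learning parities with dependent noise. arXiv:2404.11325, 2024b.
- R. Gray. Information rates of autoregressive processes. *IEEE Trans. Inf. Theory*, 1970.
- R. Gray. Rate distortion functions for finite-state finite-alphabet Markov sources. *IEEE Trans. Inf. Theory*, 1971.
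- R. Holley, D. Stroock. Applications of the stochastic Ising model to the Gibbs states. *Commun. Math. Phys.*, 1976.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- T. Kuna, J. Lebowitz, E. Speer. Realizability of point processes. *J. Stat. Phys.*, 2007.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
- M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.

## Appendix A: General Markov noise

### A.1 Clique-wise auxiliary variables

Set
$$\alpha=\frac1{t(2\lambda+1)},\qquad u=1-\alpha,\qquad M=e^{2\lambda+1}.$$
Bernoulli's inequality gives $u^t\ge2\lambda/(2\lambda+1)$. Since $\eta\le\eta_*\le1/12$, we have $r\le\alpha e^{-2\lambda}/11$. Hence
$$2\lambda u^{-t}\le\ln M,\qquad rM\le\frac\alpha4,\qquad\kappa:=u+2rM\le1-\frac\alpha2.\tag{3}$$

A *local pair* $(G,D)$ is a function $G:\mathbb F_2^k\to[-1,1]$ together with a set $D$ containing every coordinate on which $G$ depends. Let $g_j(y)=\mu(y^j)/\mu(y)$.

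**Lemma A.1 (Random local representation).** For each $j$ there is an efficiently samplable local pair $(G',D')$ such that
$$g_j(y)=M\,\mathbb E\big[u^{|D'|}G'(y)\big]\quad\text{for all }y.$$

*Proof.* For $C\ni j$, let $\phi_C(y)=(H_C(y^j)-H_C(y))/(2\omega_{jC})\in[-1,1]$. Draw independent variables $U_C\sim\mathrm{Poisson}(2\omega_{jC}u^{-t})$. Their sum $U$ has mean $\Lambda\le\ln M$ by (3). The Poisson generating function gives
$$\mathbb E\Big[u^{tU}\prod_{C\ni j}\phi_C(y)^{U_C}\Big]
=\prod_{C\ni j}\exp\big(2\omega_{jC}\phi_C(y)-2\omega_{jC}u^{-t}\big)=e^{-\Lambda}g_j(y).$$
Let $D'$ be the union of the cliques with $U_C>0$, so that $|D'|\le tU$. Take
$$G'=\frac{e^\Lambda}{M}\,u^{tU-|D'|}\prod_{C\ni j}\phi_C^{U_C}.\qquad\square$$

Whenever $\mu_V(x)\ne0$, define the signed average
$$\langle G\rangle_{x,V}=\frac{\sum_{B\subseteq V}(-r)^{|B|}\mu(x+\mathbf 1_B)\,G(x+\mathbf 1_B)}{\sum_{B\subseteq V}(-r)^{|B|}\mu(x+\mathbf 1_B)},$$
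and put $v(G,D)=u^{|D|}\langle G\rangle_{x,V}$.

**Lemma A.2 (Signed averages).** Suppose $\mu_V(x)\ne0$. For every local pair, $|v(G,D)|\le1$. Moreover, $v(G,D)$ has an unbiased estimator in $[-1,1]$ that takes at most $2/\alpha$ steps in expectation, each using at most one draw from Lemma A.1.

*Proof.* **Step 1. Recursion.** If $D=\emptyset$, then $v(G,D)$ is the constant $G$. Otherwise choose $j\in D$. For $b\in\{0,1\}$, let $G_b$ be $G$ with coordinate $j$ fixed to $x_j+b$. If $j\notin V$, then $\langle G\rangle=\langle G_0\rangle$.

If $j\in V$, put $I(y)=\mathbf 1\{y_j=x_j\}$. Pairing each $B\not\ni j$ with $B\cup j$ shows that
$$\langle(1-I)F\rangle=-r\langle Ig_jF\rangle$$
for every $F$ that does not depend on coordinate $j$. Since $G=G_0+(1-I)(G_1-G_0)$,
$$\langle G\rangle=\langle G_0\rangle+r\langle Ig_jG_0\rangle-r\langle Ig_jG_1\rangle.$$
Substitute Lemma A.1 and let $b$ be a uniform bit. In both cases,
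$$v(G,D)=u\,v(G_0,D\setminus j)+2rM\,\mathbf 1\{j\in V\}\;\mathbb E\,v\big((-1)^bu^{|D\cap D'|}IG'G_b,\;D\cup D'\big).\tag{4}$$
All arguments on the right are local pairs, and the two coefficients sum to at most $\kappa<1$.

**Step 2. Boundedness.** The supremum $v^*$ of $|v|$ over local pairs is finite, because the denominator is fixed and nonzero. By (4), $v^*\le\max\{1,\kappa v^*\}$. Thus $v^*\le1$.

**Step 3. Estimation.** Read the two coefficients in (4) as transition probabilities. With the remaining probability, stop and return zero. On reaching $D=\emptyset$, return $G$. Each step stops with probability at least $\alpha/2$. Unrolling (4) $l$ times leaves a remainder of absolute value at most $\kappa^l$, so the returned value is unbiased. $\square$

During this walk, the current function is a product of the initial function, scalars, indicators and clique differences, with some variables fixed. Each step adds at most $2\lambda+1$ clique factors in expectation. Each factor is evaluated at most once, at the end.

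### A.2 Proof of Theorem 3.2

**Step 1. Positivity.** We use induction on $|V|$, starting from $\mu_\emptyset=\mu>0$. Suppose $\mu_V>0$ and $j\notin V$. Lemmas A.1 and A.2 give
$$R_j(x,V)=\langle g_j\rangle_{x,V}=M\,\mathbb E\,v(G',D')\le M.\tag{5}$$
By (1) and (3),
$$\mu_{V\cup j}(x)=\mu_V(x)\,\frac{1-rR_j(x,V)}{1-r}>0.$$
Thus $\nu=\mu_{[k]}$ is a probability distribution. Iterating the second identity in (1) gives $\mu=\nu*\mathrm{Ber}(\eta)^{\otimes k}$.

**Step 2. Correctness of the stages.** By (1) and (2),
$$\pi_j(x)=\frac{\eta\,\mu_{[j]}(x^j)}{\mu_{[j-1]}(x)},\qquad 1-\pi_j(x)=\frac{(1-\eta)\mu_{[j]}(x)}{\mu_{[j-1]}(x)}.$$
If the input to stage $j$ has law $\mu_{[j-1]}$, its output equals $z$ with probability
$$\mu_{[j-1]}(z)(1-\pi_j(z))+\mu_{[j-1]}(z^j)\pi_j(z^j)=\mu_{[j]}(z).$$
Exact stages therefore produce $w\sim\nu$.

**Step 3. Implementation.** By (5), $R_j/M$ has an unbiased estimator in $[-1,1]$. Let $\bar Y$ be the average of $N$ independent copies. Use
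$$\hat\pi=\frac{\eta(M\bar Y-r)}{1-r},$$
clipped to $[0,1]$, as the flip probability. Since $\eta M/(1-r)\le1/3$, its expected absolute error is at most $N^{-1/2}$ in every state. Coupling the stages one at a time shows that $N=\lceil(k/\varepsilon)^2\rceil$ gives total error at most $\varepsilon$.

For fixed $t$ and $\lambda$, fewer copies suffice. The estimate $\hat\pi$ is unbiased and lies in $[-1,1]$, so the flip probability is biased only by the event $\hat\pi<0$. This event requires $\bar Y<r/M\le1/(4M^2)$. On the other hand, $R_j(x,V)R_j(x^j,V)=1$ and (5) give $\mathbb E\bar Y\ge1/M^2$. By Hoeffding's inequality, the error per stage is at most $\exp(-9N/(32M^4))$. Hence $N=O(M^4\log(k/\varepsilon))$ is enough. $\square$

### A.3 Proof of Theorem 3.3

**Step 1. Fixed circuits.** An admissible sequence $P_1,\dots,P_j$ defines a law $\mu^{(j)}$ on $j$ bits. Its potentials are the logarithms of the conditional probabilities. Each involves at most $K+1$ bits and has oscillation at most $\ell$, and each bit occurs in at most $K+1$ of them. Thus $\mu^{(j)}$ has order $t=K+1$ and width $(K+1)\ell/2$.

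By Theorem 3.2, its deconvolution $\nu^{(j)}$ is positive. Summing the defining formula over the last bit shows that $\nu^{(j-1)}$ is the marginal of $\nu^{(j)}$. The same formula gives
$$\nu^{(j)}(w_j=1\mid w_{<j})=\frac{\langle P_j-r(1-P_j)\rangle}{1-r}=\frac{\langle P_j\rangle-\eta}{1-2\eta},\tag{6}$$
where the signed average is $\langle\cdot\rangle_{w_{<j},[j-1]}$ for the field $\mu^{(j-1)}$. It involves no future circuit. At query $j$, the simulator draws $w_j$ by (6) and adds it to the label of a fresh sample.

**Step 2. Adaptivity.** Fix the secret, the example vectors and the learner's coins. A candidate noise sequence $x$ then determines all the circuits, with $P_j$ determined by $x_{<j}$. For these circuits, the probability that the simulator produces $x$ is
$$\sum_w\prod_{j\le k}\nu^{(j)}(w_j\mid w_{<j})\Pr[\xi_j=x_j+w_j]
=\big(\nu^{(k)}*\mathrm{Ber}(\eta)^{\otimes k}\big)(x)=\mu^{(k)}(x).$$
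This is also its probability under the real oracle.

**Step 3. Implementation.** Let $D$ be the input set of $P_j$. Then $\langle P_j\rangle=u^{-|D|}v(P_j,D)$, and $u^{-|D|}\le(1-1/t)^{-(t-1)}\le e$. Averaging $N$ estimators from Lemma A.2 and clipping approximates (6) with expected error at most $4N^{-1/2}$. Take $N=\lceil(4k/\varepsilon)^2\rceil$. $\square$

## Appendix B: Weak parity interactions

We prove Theorem 3.4. Put $\beta=\tan\lambda<1$ and $h_j=\sum_{S\ni j}\theta_S\chi_{S\setminus j}$. Then $\mathbb E_\mu[\chi_{\{j\}}\mid x_{-j}]=\tanh h_j(x)$.

**Step 1. A random parity for each coordinate.** Write $\tanh z=\sum_lc_lz^l$. The absolute values $|c_l|$ are the coefficients of $\tan z$, so $\sum_l|c_l|\lambda^l=\beta$.

Choose $l$ with probability $|c_l|\lambda^l/\beta$. Draw $l$ independent factors, each equal to $\mathrm{sign}(\theta_S)\chi_{S\setminus j}$ with probability $|\theta_S|/\lambda$ for $S\ni j$, and to zero otherwise. Multiply them together and by $\mathrm{sign}(c_l)$. The result is $\sigma'\chi_{D'}$ with $\sigma'\in\{0,\pm1\}$, and
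$$\tanh h_j=\beta\,\mathbb E[\sigma'\chi_{D'}].$$
The expected number of factors is $\lambda\sec^2\lambda/\tan\lambda\le\pi/2$.

**Step 2. Conditioning on a prefix.** Fix $i$ and let $m(D)=\mathbb E_\mu[\chi_D\mid x_{<i}]$. If $D\subseteq[i-1]$, then $m(D)=\chi_D(x)$. Otherwise choose $j\in D$ with $j\ge i$. Conditioning first on $x_{-j}$ gives
$$m(D)=\beta\,\mathbb E\big[\sigma'\,m\big((D\setminus j)\triangle D'\big)\big].\tag{7}$$

Start at $D=\{i\}$ and follow (7), multiplying the signs, until $D\subseteq[i-1]$. Always make the first move. Before each later move, stop with probability $1-\beta$ and return sign zero. This walk never looks at $x$. Since $|m|\le1$ and $\beta<1$, unrolling (7) shows that its output $(\sigma_i,D_i)$ satisfies
$$\mathbb E_\mu[\chi_{\{i\}}\mid x_{<i}]=\beta\,\mathbb E[\sigma_i\chi_{D_i}(x)]\quad\text{for every }x_{<i}.\tag{8}$$
If $\sigma_i=0$, replace it by a uniform sign and set $D_i=\emptyset$. This preserves (8).

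**Step 3. The simulation.** Run these walks independently for $i=1,\dots,k$. Form output sample $i$ by adding the output samples indexed by $D_i$ to a fresh input sample, and flip its label if $\sigma_i=-1$. Its noise satisfies
$$(-1)^{x_i}=(-1)^{\xi_i}\sigma_i\chi_{D_i}(x).$$
Since $\mathbb E(-1)^{\xi_i}=\beta$, equation (8) shows inductively that $x\sim\mu$. The output matrix is $LA$ with $L$ unit lower triangular. It is therefore uniform conditionally on all the walks and all the noise. $\square$

## Appendix C: Optimality

### C.1 Proof of Theorem 4.1

Take $\mu\propto\exp(-\theta\sum_{|S|=t}\chi_S)$ with $\theta=\lambda/\binom{k-1}{t-1}$. Put $\tau=4\lambda(t-1)/(k-1)$. For $i\ne j$,
$$\frac{\mu(\mathbf 1_{\{i\}})}{\mu(0)}=e^{2\lambda},\qquad\frac{\mu(\mathbf 1_{\{i,j\}})}{\mu(0)}=e^{4\lambda-\tau}.$$
Suppose $w+\xi\sim\mu$, where $\xi\sim\mathrm{Ber}(\eta)^{\otimes k}$ is independent of $w$. Condition on $w+\xi=0$. Let $Y_i=r$ if $w_i=0$, and $Y_i=1/r$ otherwise. Bayes' rule gives $\mu(\mathbf 1_B)/\mu(0)=\mathbb E\prod_{i\in B}Y_i$. Also $\mathbb EY_i^2\le e^{2\lambda}/r$. Hence
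$$0\le\frac{\mathrm{Var}(\sum_iY_i)}{ke^{4\lambda}}\le\frac{e^{-2\lambda}}r-1-(k-1)(1-e^{-\tau}).$$
The last product tends to $4\lambda(t-1)$, and $\eta\le r$. $\square$

### C.2 Proof of Theorem 4.2

Let $\mathcal M_\eta$ be the convex hull of the laws of $L\xi+w$, where $L\in\mathbb F_2^{k\times k}$ is invertible, $w$ is fixed, and $\xi\sim\mathrm{Ber}(\eta)^{\otimes k}$. There are at most $2^{k^2+k}$ pairs $(L,w)$. If $\eta_0\le\eta\le1/2$, then $\mathcal M_\eta\subseteq\mathcal M_{\eta_0}$, because noise of rate $\eta$ is noise of rate $\eta_0$ plus further independent noise.

**Lemma C.1.** If $\mu$ has a simulation of either kind considered in Theorem 4.2, then $\mu$ is within total variation distance $\varepsilon'$ of $\mathcal M_\eta$.

*Proof.* A surjective affine image of i.i.d. $\mathrm{Ber}(\eta)$ bits has its law in $\mathcal M_\eta$. To see this, select $k$ independent columns and condition on the remaining bits. This covers linear simulations.

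Now let an arbitrary simulation map $m\le n/2$ samples $(A,y)$ to $(A',y')$, and take $s$ uniform. Except with probability $2^{m-n}+2^{k-n}+\varepsilon$, both $A$ and $A'$ have full row rank. Complete $A$ to an invertible matrix $\bar A$, and write $\bar As=(y+\xi,z)$.

Given $A$, $y$ and the simulator's coins, $\xi$ still has i.i.d. $\mathrm{Ber}(\eta)$ entries, and $z$ is uniform and independent of $\xi$. The output noise $y'+A'\bar A^{-1}(y+\xi,z)$ is a surjective affine image of $(\xi,z)$. A uniform $z$ is a random translate of i.i.d. $\mathrm{Ber}(\eta)$ bits, so this conditional law lies in $\mathcal M_\eta$. Adding the exceptional probability to the simulation error gives at most $\varepsilon'$. $\square$

**Part 1. Two-sided sources.** Set $\eta_0=3\ln k/k$. Each law $q$ generating $\mathcal M_{\eta_0}$ satisfies
$$\sum_xq(x)^2=\big(1-2\eta_0(1-\eta_0)\big)^k\le e^{-\eta_0k}=k^{-3}.$$
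For a uniformly random $f:\mathbb F_2^k\to\{\pm1\}$, Hoeffding's inequality gives
$$\Pr\big[|\mathbb E_qf|>\delta\big]\le2e^{-\delta^2k^3/2}.$$
By a union bound over $(L,w)$, some $f$ has $|\mathbb E_qf|\le\delta$ for all $q\in\mathcal M_{\eta_0}$. Negating $f$ if necessary, assume that its uniform mean $\bar f$ is nonnegative.

The distribution $\mu\propto1+2\delta f$ is a two-sided $\delta$-SV source, and
$$\mathbb E_\mu f=\frac{\bar f+2\delta}{1+2\delta\bar f}\ge2\delta.$$
It is therefore at distance at least $\delta/2$ from $\mathcal M_\eta$ for every $\eta\ge\eta_0$. Lemma C.1 completes this part.

**Part 2. Sources given by circuits.** Write $k=2h$ and identify $\mathbb F_2^h$ with $\mathbb F_{2^h}$. Let $f$ be a uniformly random polynomial of degree less than $h^2$. Its values are uniform and $h^2$-wise independent.

Let $\mu$ be the law of $(x',f(x')+z)$, where $x'$ is uniform and $z\sim\mathrm{Ber}(\frac12-\delta)^{\otimes h}$. This is a $\delta$-SV source with circuits of size $\mathrm{poly}(k)$. Call $(x',x'')$ *good* if $x''$ is within Hamming distance $(1-\delta)h/2$ of $f(x')$, and *bad* otherwise. By Hoeffding's inequality, $\mu(\text{bad})\le e^{-\delta^2h/2}$. By the same inequality, a fixed point is good with probability at most $e^{-\delta^2h/2}$ over $f$.

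Fix $(L,w)$, and choose $h$ columns of $L$ whose top halves are independent. Adding any two of them to $w$ gives $\binom h2$ points with distinct top halves. All of these points are good with probability at most $\exp(-\delta^2h\binom h2/2)$. By a union bound, there is an $f$ such that, for every $(L,w)$, the point $L\xi+w$ is bad for some $\xi$ of weight two.

Put $\eta_0=\min\{\eta,1/k\}$. Every law in $\mathcal M_\eta\subseteq\mathcal M_{\eta_0}$ gives the bad set probability at least
$$\eta_0^2(1-\eta_0)^{k-2}\ge\eta_0^2/e.$$
Lemma C.1 now gives $\eta_0^2/e\le\varepsilon'+e^{-\delta^2k/4}$. $\square$

### C.3 Proof of Corollary 4.3

**Hardness.** A fixed distribution of full support is a field of constant order and width, so Theorem 3.2 applies. A stationary chain with positive transitions satisfies the hypotheses of Theorem 3.3 for some constant $\delta<1/2$.

**Learnability.** This direction is due to Arora & Ge (2011). We include a short proof of the version needed. In both cases the samples split into blocks $(A_l,y_l)$ of constant size $t$, and the noise $x_l$ in each block avoids a known pattern $z$.

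To test whether $s_i=c$, draw independent uniform vectors $b_l\in\mathbb F_2^t$. Add $b_l$ to column $i$ of $A_l$ to obtain $A_l'$, and set $y_l'=y_l+cb_l+z$. Then
$$y_l'+A_l's=x_l+z+(c+s_i)b_l.$$
The function $Q_l(\zeta)=\mathbf 1\{A_l'\zeta=y_l'\}$ is a polynomial of degree at most $t$ over $\mathbb F_2$. If $c=s_i$, all the $Q_l$ vanish at $s$, so their span does not contain the constant $1$.

If $c\ne s_i$, the pairs $(A_l',y_l')$ are independent and uniform. For a fixed matrix, the $2^t$ possible polynomials sum to $1$. Until the span contains $1$, each block therefore enlarges it with probability at least $2^{-t}$. Its dimension is at most $(n+1)^t$, so after $O(2^t(n+1)^t)$ blocks it contains $1$ except with probability $e^{-\Omega(n)}$. Gaussian elimination decides each test, and a union bound over $i$ recovers $s$. $\square$

## Appendix D: Limitations

We do not decide whether every $\delta$-SV source is as hard as LPN at rate exactly $\frac12-\delta$. Theorem 4.2 excludes two classes of simulations, but it gives no learning algorithm for the sources it constructs. It does not cover reductions that change the secret, that process many samples nonlinearly, or that use a learner without simulating its input distribution.

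At large width, Theorem 3.2 falls short of the rate $1/(1+e^{2\lambda})$ by a factor of order $t\lambda$. Theorem 4.1 shows that additive simulations must lose this factor. For general linear simulations, the factor $t$ is necessary up to a logarithm at fixed width, and we do not know whether the factor $\lambda$ is necessary.
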